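\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\al}{\alpha}

\begin{document}

\begin{frontmatter}

\title{On the dimension and the 2-partition facets of the $K$-partitioning polyhedron with representative variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partition of a complete graph into $K$ clusters can be encoded by edge variables together with variables that indicate the lowest vertex of each cluster. Ales, Knippel and Pauchet computed the dimension of the resulting polyhedron and determined exactly which 2-partition inequalities define its facets. We give short, self-contained proofs of both theorems. They rest on one lemma, which says that the cost of merging two blocks of vertices does not depend on the blocks.
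\end{abstract}

\end{frontmatter}

\section{Introduction}

In the $K$-partitioning problem, the vertices of an edge-weighted complete graph must be divided into exactly $K$ clusters, and the total weight inside the clusters is to be minimized. Polyhedral work on such problems goes back to Gr\"otschel and Wakabayashi~\cite{GW}, who left the number of clusters free and introduced the 2-partition inequalities. Bounds on the number of clusters were considered by Deza, Gr\"otschel and Laurent~\cite{DGL} and by Chopra and Rao~\cite{CR}, and bounds on their sizes by Labb\'e and \"Ozsoy~\cite{LO}.

Ales, Knippel and Pauchet~\cite{AKP,AKP16} fix the number of clusters by means of representative variables; see also~\cite{AK}. Their study of the associated polyhedron $P_{n,K}$ is based on a dimension theorem~\cite[Theorem~3.5]{AKP}. Its principal result is a necessary and sufficient condition for a 2-partition inequality to define a facet~\cite[Theorem~6.4]{AKP}. These are the two theorems that we prove again. Our comparisons refer to the version~\cite{AKP}, and we know of no proof by a different method.

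The difficulty is that moving a vertex may change the representatives, in a way that depends on the order of the vertices. In~\cite{AKP} this is handled by four exchange lemmas. For the facet theorem, these are followed by four cases according to the position of the vertices $1,2,3$, and then by three cases according to the sizes of the sets involved.

We avoid these cases by computing the cost of merging two sets before computing any individual coefficient. This cost turns out to be a constant $\gamma$, whatever the order of the vertices. An identity then shows that the representative coefficient of every vertex $v\ge3$ is $-\gamma$, and the vertex $3$ forces $\gamma=0$. The edge coefficients follow at once.

Several ingredients are borrowed, although we prove all that we use. Determining all equations of a face is the standard method of~\cite[Section~I.4.3]{NW}. Lemma~\ref{le:tight} is due to~\cite{GW,DGL}, and treating a set as a single vertex is akin to the collapsing operation of~\cite{DGL}. The idea of varying two small clusters while the other $K-2$ stay fixed comes from~\cite[Lemma~6.5]{AKP}. The same paper contains the equation of $P_{n,2}$, the argument for $K=n-1$ and, up to small changes, the equations showing that conditions (i), (iii) and (iv) of Theorem~\ref{th:st} are necessary.

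Section~\ref{sec:form} recalls the formulation and defines the merging cost. Section~\ref{sec:dim} contains the main lemma and the dimension theorem. Section~\ref{sec:st} treats the 2-partition inequalities.

\section{The formulation with representative variables}
\label{sec:form}

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with $n\ge3$. A \emph{$K$-partition} is a partition $\pi$ of $V$ into $K$ non-empty \emph{clusters}. The \emph{representative} of a non-empty set $A\subseteq V$ is $r(A)=\min A$. Put $x^\pi_{i,j}=1$ if $i$ and $j$ share a cluster, and $x^\pi_v=1$ if $v$ represents its cluster. All other components are $0$.

The variables $x_1,x_2,x_3$ are determined by the others, since $x_1=1$, $x_2=1-x_{1,2}$ and $\sum_v x_v=K$. Following~\cite{AKP}, we drop them. Thus $x^\pi\in\mathbb R^N$ with $N=|E|+n-3$, and
\[
P_{n,K}=\operatorname{conv}\{x^\pi : \pi\text{ is a $K$-partition of }V\}.
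\]

For $\al\in\mathbb R^N$ we adopt the convention $\al_1=\al_2=\al_3=0$. We write $\al(A)$ for the sum of the $\al_{i,j}$ over the edges inside $A$, and $\al(A,B)$ for the sum over the edges between two disjoint sets $A$ and $B$. Then
\[
\al^Tx^\pi=\sum_{C\in\pi}w(C),\qquad\text{where } w(C)=\al(C)+\al_{r(C)}.
\]
The \emph{merging cost} of two disjoint non-empty sets is
\begin{equation}\label{eq:h}
h(A,B)=w(A\cup B)-w(A)-w(B)=\al(A,B)-\al_{\max(r(A),r(B))}.
\end{equation}
Any three disjoint non-empty sets satisfy
\begin{equation}\label{eq:add}
h(A,B\cup C)=h(A,B)+h(A,C)+\al_{\max(r(A),r(B),r(C))}.
\end{equation}
Indeed, we may assume that $r(B)<r(C)$, and both sides are then equal to $h(A,B)+\al(A,C)$.

\section{Dimension of $P_{n,K}$}
\label{sec:dim}

Consider a partition of $V$ into non-empty sets called \emph{blocks}, some of which are \emph{marked}. A collection of distinct blocks is \emph{compatible} if at most one of them is marked.

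\begin{lemma}\label{le:merge}
Let $K\ge3$. Suppose that there are at least $K+2$ blocks, and that the number of marked blocks lies between $1$ and $K-1$. Suppose also that $\al^Tx^\pi$ takes the same value on all $K$-partitions $\pi$ in which each cluster is a union of compatible blocks. Then there is a number $\gamma$ such that
\begin{enumerate}
\item[(a)] $h(X,Y)=\gamma$ for every compatible pair of blocks $X,Y$;
\item[(b)] $\al_{\max(r(X),r(Y),r(Z))}=-\gamma$ for every compatible triple of blocks $X,Y,Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,B,C$ be disjoint non-empty unions of blocks. Suppose that together they contain at most four blocks, exactly one of which is marked. At least $K-2\ge1$ blocks remain, and at most $K-2$ of these are marked. They can therefore be grouped into exactly $K-2$ clusters with no two marked blocks together. Complete these clusters by $\{A\cup B,C\}$, by $\{A\cup C,B\}$ or by $\{B\cup C,A\}$. The three $K$-partitions have the same value. Subtracting $w(A)+w(B)+w(C)$ and the contribution of the common clusters, we get
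\begin{equation}\label{eq:three}
h(A,B)=h(A,C)=h(B,C).
\end{equation}

(a) At least one block is marked and at least three are not. If $M$ is marked and $X\ne Y$ are unmarked, then~\eqref{eq:three} reads $h(M,X)=h(M,Y)=h(X,Y)$. The first equality shows that $h(M,X)$ does not depend on $X$. The second shows that it does not depend on $M$ either, and that every pair of unmarked blocks has this same cost. Call it $\gamma$.

(b) Name the blocks so that $Y$ and $Z$ are unmarked. Choose a fourth block $Q$, unmarked if $X$ is marked and marked otherwise. Applying~\eqref{eq:three} to $X$, $Y\cup Z$ and $Q$ gives $h(X,Y\cup Z)=h(X,Q)=\gamma$. Identity~\eqref{eq:add} now becomes $\gamma=2\gamma+\al_{\max(r(X),r(Y),r(Z))}$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.5]{AKP}}]\label{th:dim}
The polyhedron $P_{n,K}$ has dimension
\begin{enumerate}
\item[(i)] $|E|+n-4$ if $K=2$;
\item[(ii)] $|E|+n-3$, so that it is full-dimensional, if $3\le K\le n-2$;
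\item[(iii)] $|E|-1$ if $K=n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii) An $(n-1)$-partition has a single edge inside its clusters. The edge parts of the vectors $x^\pi$ are thus the $|E|$ unit vectors, which are affinely independent.

(ii) Let $\al^Tx$ be constant on $P_{n,K}$. Apply Lemma~\ref{le:merge} to the $n$ singletons, with only $\{1\}$ marked. The triple $\{1\},\{2\},\{v\}$ gives $\al_v=-\gamma$ for all $v\ge3$. As $\al_3=0$, the number $\gamma$ and all the $\al_v$ vanish. Then $\al_{i,j}=h(\{i\},\{j\})=0$ for every edge, so $\al=0$.

(i) Encode the partitions into at most two clusters by the vectors $(y_2,\dots,y_n)\in\{0,1\}^{n-1}$, where $y_j=1$ if $j$ is separated from $1$. For distinct $i,j\ge2$ and for $v\ge4$,
\[
x_{1,j}=1-y_j,\qquad x_{i,j}=1-y_i-y_j+2y_iy_j,\qquad x_v=y_v\prod_{k=2}^{v-1}(1-y_k).
\]
These $N$ multilinear polynomials and the constant $1$ have pairwise distinct monomials of highest degree, so they are linearly independent as functions on $\{0,1\}^{n-1}$. Hence these partitions span $\mathbb R^N$ affinely. Only one of them is not a 2-partition, so $\dim P_{n,2}\ge N-1$. Equality holds because every 2-partition satisfies $x_{1,2}+x_{1,3}+x_{2,3}-2\sum_{v\ge4}x_v=1$: the left side is $3-2$ if $1,2,3$ share a cluster, and $1-0$ otherwise.
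\end{proof}

\section{2-Partition inequalities}
\label{sec:st}

Let $S$ and $T$ be disjoint non-empty subsets of $V$, named so that $|S|\le|T|$, and put $U=V\setminus(S\cup T)$. Their \emph{2-partition inequality}~\cite{GW} is
\begin{equation}\label{eq:st}
\omega^Tx:=x(S,T)-x(S)-x(T)\le|S|.
\end{equation}
A $K$-partition is \emph{tight} if it gives equality. Let $c(A)=|A\cap T|-|A\cap S|$.

\begin{lemma}[\cite{GW,DGL}]\label{le:tight}
Every $K$-partition satisfies~\eqref{eq:st}. It is tight if and only if $c(C)\in\{0,1\}$ for each of its clusters $C$.
\end{lemma}

\begin{proof}
A cluster with $p$ vertices in $S$ and $q$ in $T$ contributes
\[
pq-\binom p2-\binom q2=p-\tfrac12(q-p)(q-p-1)
\]
to the left side. Therefore $\omega^Tx^\pi=|S|-\frac12\sum_{C\in\pi}c(C)(c(C)-1)$.
\end{proof}

The tight partitions thus span a face of $P_{n,K}$, denoted by $F_{S,T}$.

\begin{theorem}[{\cite[Theorem~6.4]{AKP}}]\label{th:st}
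Let $3\le K\le n-2$. The face $F_{S,T}$ is a facet of $P_{n,K}$ if and only if
\begin{enumerate}
\item[(i)] $1\le|T|-|S|\le K-1$;
\item[(ii)] $|S|\le n-(K+2)$;
\item[(iii)] $\max S<\max T$;
\item[(iv)] $U\cap\{1,2,3\}\ne\emptyset$ whenever $|S|=1$.
\end{enumerate}
\end{theorem}

We first describe the blocks used in the proof. A \emph{pairing} is a partition of $V$ obtained by giving each vertex of $S$ its own partner in $T$ and leaving all other vertices alone. Its blocks have the forms $\{s,t\}$, $\{u\}$ and $\{t\}$, with $s\in S$, $t\in T$ and $u\in U$. We mark those of the form $\{t\}$.

When $|T|>|S|$, any disjoint sets of these three forms, at most one of which has the form $\{t\}$, are compatible blocks of some pairing. This is because they leave at least as many vertices uncovered in $T$ as in $S$.

\begin{lemma}\label{le:pairing}
Let $K\ge3$, assume (i) and (ii), and let $\al^Tx$ be constant on $F_{S,T}$. Then conclusions (a) and (b) of Lemma~\ref{le:merge} hold for all pairings, with one and the same $\gamma$.
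\end{lemma}

\begin{proof}
A pairing has $n-|S|\ge K+2$ blocks, of which $|T|-|S|$ are marked. The function $c$ equals $1$ on marked blocks and $0$ on the others. By Lemma~\ref{le:tight}, every $K$-partition into unions of compatible blocks is tight. So Lemma~\ref{le:merge} provides a constant for each pairing.

The permutations of $T$ act transitively on the pairings. It is therefore enough to compare two pairings that differ by an exchange of two vertices of $T$. Such an exchange alters at most two blocks. There are at least five blocks, and at least three are unmarked, so the two pairings share a compatible pair $X,Y$. Both constants are equal to $h(X,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:st}]
\emph{Necessity.} By Theorem~\ref{th:dim}, a facet lies in only one hyperplane. For each violated condition we give a linear form that is constant on the tight partitions and is not a multiple of $\omega^Tx$. We use Lemma~\ref{le:tight} throughout.

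\begin{itemize}
\item Suppose that (i) fails. The $K$ numbers $c(C)$ add up to $|T|-|S|$. They are therefore all $0$ if $|T|=|S|$, and all $1$ if $|T|-|S|\ge K$. Fix $s\in S$, $t\in T$ and a third vertex $z$. The form $\sum_{v\ne z}c(\{v\})\,x_{z,v}$ equals $c(C)-c(\{z\})$, where $C$ is the cluster of $z$, so it is constant. It involves $x_{z,t}$ but not $x_{s,t}$.

\item Suppose that (ii) fails. Each of the $K$ clusters meets $V\setminus S$, and this set has at most $K+1$ vertices. Hence $x(V\setminus S)=n-|S|-K$. This form is non-zero, since $n-|S|\ge n/2>2$, and it involves no edge between $S$ and $T$.

\item Suppose that (iv) fails, so that $S=\{s\}$ and $\{1,2,3\}\subseteq S\cup T$. No cluster has three vertices in $T$, and a cluster with two of them contains $s$. The number of clusters that meet $\{1,2,3\}$ is thus
\[
K-\sum_{v\ge4}x_v=
\begin{cases}
3-x_{1,2}-x_{1,3}-x_{2,3}&\text{if }\{1,2,3\}\subseteq T,\\
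3-x_{s,t}-x_{s,t'}&\text{if }\{1,2,3\}=\{s,t,t'\}.
\end{cases}
\]
Both equations involve $x_4$, whereas $\omega^Tx$ does not.

\item Suppose that (iii) alone fails, and let $s=\max S$. Then $s\ge4$, for otherwise $|T|\ge2$ would force $T=\{1,2\}$ and $S=\{3\}$, contrary to (iv). The cluster of $s$ contains a vertex of $T$, which is lower than $s$. Hence $x_s=0$.
\end{itemize}

\emph{Sufficiency.} Assume (i)--(iv). The face $F_{S,T}$ is non-empty, since the blocks of a pairing can be grouped into $K$ compatible collections. Let $\al^Tx$ be constant on $F_{S,T}$, and let $\gamma$ be given by Lemma~\ref{le:pairing}. We must show that $\al$ is a multiple of $\omega$.

We begin with the representative coefficients. Let $v\ge3$. Choose a set $I$ of three vertices with $\max I=v$ and
\[
|I\cap S|+|I\cap T|\le|S|+1.
\]
Any choice works if $|S|\ge2$. If $|S|=1$, condition (iv) lets us include a vertex of $U$ in $I$. Since $|S|+1\le|T|$, we have
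\[
|I\cap T|-1\le|S\setminus I|\qquad\text{and}\qquad|I\cap S|\le|T\setminus I|.
\]
We can therefore place the vertices of $I$ in three disjoint blocks, as follows. The vertices of $I\cap U$ stay alone, and so does the greatest vertex of $I\cap T$, if there is one. The other vertices of $I\cap T$ receive distinct partners in $S\setminus I$. The vertices of $I\cap S$ receive distinct partners in $T\setminus I$. If $v\in S$, we take $\max T$ as its partner, which by (iii) is greater than $v$ and so lies outside $I$.

At most one of these blocks is marked, so they form a compatible triple of some pairing. The vertex $v$ represents its own block, and each of the other two blocks contains a lower vertex. Conclusion (b) gives $\al_v=-\gamma$. Taking $v=3$ shows that $\gamma=0$, and hence $\al_v=0$ for every $v$.

We turn to the edge coefficients. By (a) and~\eqref{eq:h}, we now have $\al(X,Y)=0$ for every compatible pair of every pairing. Let $s,s'\in S$, let $t,t'\in T$ be distinct, and let $u,u'\in U$ be distinct, whenever such vertices exist.
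\begin{itemize}
\item Taking $X=\{u\}$ and, in turn, $Y=\{u'\}$, $\{t\}$ and $\{s,t\}$ gives $\al_{u,u'}=0$, $\al_{u,t}=0$ and $\al_{u,s}=0$.
\item Taking $X=\{s,t\}$ and $Y=\{t'\}$ gives $\al_{s,t'}=-\al_{t,t'}$. By symmetry $\al_{s',t}=-\al_{t,t'}$, where $s'=s$ is allowed. As $|T|\ge2$, all edges between $S$ and $T$ have a common coefficient $\lambda$, and all edges inside $T$ have coefficient $-\lambda$.
\item Taking $X=\{s,t\}$ and $Y=\{s',t'\}$ with $s\ne s'$ gives $\al_{s,s'}+2\lambda-\lambda=0$, that is, $\al_{s,s'}=-\lambda$.
\end{itemize}
Thus $\al=\lambda\omega$, and $F_{S,T}$ has dimension $N-1$.
\end{proof}

\begin{remark}
For $S=\{s\}$ and $T=\{t_1,t_2\}$, the theorem says that the triangle inequality $x_{s,t_1}+x_{s,t_2}-x_{t_1,t_2}\le1$ defines a facet exactly when $K\le n-3$, $s<\max(t_1,t_2)$ and $\{s,t_1,t_2\}\ne\{1,2,3\}$. The first of these conditions should be added to the statement of this special case in~\cite[Theorem~4.7]{AKP}.
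\end{remark}

\section*{Conclusion}

The full dimensionality of $P_{n,K}$ and its 2-partition facets both come from Lemma~\ref{le:merge}, applied to singletons in the first case and to pairings in the second. The proof also separates the roles of the four conditions. Conditions (i) and (ii) make the merging cost constant. Conditions (iii) and (iv) ensure that every vertex $v\ge3$ is the greatest representative of a compatible triple. We have not considered the other families of inequalities studied in~\cite{AKP}.

\end{document}
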